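# A Short Proof of Posterior Consistency for Group-R2 Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Aguilar, Kohns, Vehtari and Bürkner for the Group-R2 prior, which allows growing groups, dense coefficients and an unknown residual variance. We first bound the true sampling density by a multiple of the marginal density, at every data vector. This forces the standardized residuals of a posterior draw to obey Gaussian tail bounds, and two orthogonal projections finish the proof. No tests or likelihood expansions are needed. Under the original assumptions, the argument also yields the rate $\sqrt{p\log n/n}$. One further paragraph proves the companion theorem on prediction with more predictors than observations.

## 1. Introduction

When the predictors of a regression fall into known groups, a prior should be able to shrink whole groups as well as single coefficients. The Group-R2 prior of Aguilar et al. (2025) does this by placing a beta distribution on $R^2$ and splitting the implied variance twice with Dirichlet weights. It builds on the R2D2 prior (Zhang et al., 2022), and Yanchenko et al. (2024) proposed a related construction. Its asymptotic analysis must deal with dependent weights whose shape parameters may tend to zero.

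The main theorem of Aguilar et al. (2025), their Theorem 3, gives almost sure posterior consistency for the coefficients and the variance when $p\log n=o(n)$. Their Theorem 4 gives contraction of the fitted mean for a sparse truth, also when $p>n$. Each proof estimates the prior mass of a neighborhood of the truth, controls the random likelihood there, and constructs tests whose errors are bounded uniformly over the alternatives. All three steps are done separately for the two theorems. This is the method of Schwartz (1965) and Ghosal et al. (2000). It also underlies the results of Armagan et al. (2013) on shrinkage priors and the contraction result of Aguilar et al. (2026) for proximal R2 priors. We know of no other proof of the two theorems.

In this note, we derive both from a single inequality between densities. It shows that the standardized residual $z=(y-Xb)/\sigma$ of a posterior draw satisfies the same norm bounds as the true standardized noise $z^\star$. The theorems can then be read off the identity

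$$
X(b-b^\star)=\sigma^\star z^\star-\sigma z. \tag{1}
$$

Several of the ideas have earlier sources. Proving consistency under the joint law of parameter and data goes back to Doob (1949). Passing to a fixed truth by comparing it with the marginal law of the data is the idea of merging (Barron, 1988) and of remote contiguity (Kleijn, 2021), which is the closest general framework. Johnson (2007) observed that, under the joint law, a pivot keeps its distribution when evaluated at a posterior draw. For a fixed Gaussian prior, density bounds valid for all data are known from online learning (Kakade and Ng, 2004; Kakade et al., 2005). From Aguilar et al. (2025) we keep the idea of restricting to scales that give almost all the variance to the relevant coefficients. Our contribution is the pointwise bound for the full Group-R2 hierarchy and the short route from it to the two theorems.

## 2. Methods

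Section 2.1 fixes notation. Section 2.2 states the density bound, and Section 2.3 applies it to the residuals. The two theorems follow in Section 2.4. The Appendix contains complete proofs, none of which uses a result of Aguilar et al. (2025).

### 2.1. The Group-R2 prior

For each $n$, the data are

$$
y=Xb^\star+\sigma^\star z^\star,\qquad z^\star\sim\operatorname{Normal}(0,I_n),
$$

with $\sigma^\star>0$ fixed. The deterministic design $X$ has columns $X_1,\dots,X_p$, partitioned into $G$ nonempty groups of sizes $p_1,\dots,p_G$. The design, the partition, $b^\star$ and the shape parameters below may depend on $n$, and we omit this index. The dependence between data sets of different sizes is arbitrary. Unmarked norms are Euclidean.

The prior draws $\sigma^2$ and the following vectors independently:

$$
\begin{aligned}
(R^2,1-R^2)&\sim\operatorname{Dirichlet}(a_1,a_2),\\
\phi&\sim\operatorname{Dirichlet}(a_G,\dots,a_G)\quad\text{in dimension }G,\\
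\varphi_g&\sim\operatorname{Dirichlet}(c_g,\dots,c_g)\quad\text{in dimension }p_g,\quad g=1,\dots,G.
\end{aligned}
$$

The first line says that $\tau^2=R^2/(1-R^2)$ is $\operatorname{BetaPrime}(a_1,a_2)$. If coefficient $j$ is the $l$th member of group $g$, put $w_j=\phi_g\varphi_{gl}$ and $\lambda_j^2=\tau^2w_j$. The weights $w_j$ sum to one. With $\Lambda=\operatorname{diag}(\lambda_j^2)$, the coefficients have the prior

$$
b\mid\Lambda,\sigma\sim\operatorname{Normal}(0,\sigma^2\Lambda).
$$

We write $\Pi$ for the prior, $f(y\mid b,\sigma)$ for the $\operatorname{Normal}(Xb,\sigma^2I_n)$ density, and

$$
f_\star(y)=f(y\mid b^\star,\sigma^\star),\qquad m(y)=\int f(y\mid b,\sigma)\,d\Pi(b,\sigma).
$$

Expectation under $f_\star$ is denoted by $\mathbb E_\star$. A known variance corresponds to a point mass prior at $\sigma^\star$.

### 2.2. Marginal density of the data

All three layers of the scale hierarchy are Dirichlet vectors, so one estimate serves for all of them.

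**Proposition 1 (Dirichlet lower bound).** *Let $U\sim\operatorname{Dirichlet}(\gamma_1,\dots,\gamma_d)$ and $\gamma=\sum_i\gamma_i$. For every probability vector $u$ with support $J$ and every $0<\eta\le1$,*

$$
\Pr\{U_i\ge(1-\eta)u_i\text{ for all }i\}\ \ge\ \eta^{\gamma}\prod_{i\in J}\frac{\eta\gamma_i}{\gamma+|J|}.
$$

Related bounds for balls appear in Ghosal et al. (2000, Lemma 6.1) and Yang and Dunson (2014). The one-sided event used here is a scaled copy of the simplex, so a linear substitution suffices to bound its probability.

**Proposition 2 (Pointwise domination).** *Let $S$ be a set of $k$ indices containing the support of $b^\star$, where $1\le k<n$, and let $k_g$ be the number of its elements in group $g$. Suppose that, for some $B\ge1$:*

1. *$\|b^\star\|_\infty\le B\sigma^\star$ and $\max_j\|X_j\|^2\le Bn$.*
2. *Each of the shapes $a_1,a_2,a_G,c_g$ is at least $1/(Bp)$, and*
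$$
a_1+a_2+Ga_G+\sum_{g:\,k_g>0}p_gc_g\le Bk.
$$
3. *$\Pi\{1\le(\sigma/\sigma^\star)^2\le1+1/n\}\ge1/(Bn)$.*

*Then, with $q=k\log(epn)$ and a constant $C>0$ depending only on $B$,*

$$
f_\star(y)\le e^{Cq}\,m(y)\qquad\text{for every }y\in\mathbb R^n. \tag{2}
$$

Inequality (2) is the only property of the prior used from here on.

### 2.3. Posterior residuals

Call a sequence of events $F_n$ concerning $(y,b,\sigma)$ *negligible* if

$$
\sum_n\mathbb E_\star\Pi(F_n\mid y)<\infty.
$$

In that case $\sum_n\Pi(F_n\mid y)$ is almost surely finite, so $\Pi(F_n\mid y)\to0$ almost surely. A finite union of negligible events is negligible.

**Proposition 3 (Norms of projected residuals).** *Suppose (2) holds for all large $n$, with $C$ fixed and $q\ge\log n$. Put $t=\sqrt{(2C+4)q}$ and $z=(y-Xb)/\sigma$. For any deterministic sequence of orthogonal projections $P$ of $\mathbb R^n$, the events*

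$$
\bigl|\,\|Pz^\star\|-\sqrt{\operatorname{rank}P}\,\bigr|>t
\qquad\text{and}\qquad
\bigl|\,\|Pz\|-\sqrt{\operatorname{rank}P}\,\bigr|>t
$$

*are negligible. In the second event, $P$ may also depend measurably on $b$.*

The reason is that $z$ is standard normal under $f(\cdot\mid b,\sigma)$, whatever the values of $b$ and $\sigma$. One tail bound therefore covers the whole parameter space, including very small and very large variances.

### 2.4. Posterior consistency

The following theorem has the assumptions of Theorem 3 of Aguilar et al. (2025). Its last assertion is their conclusion.

**Theorem 1 (Joint consistency for coefficients and variance).** *Let $p\log n=o(n)$, let $\|b^\star\|_\infty$ be bounded in $n$, and let all eigenvalues of $X'X/n$ lie in a fixed interval $[d_-,d_+]\subset(0,\infty)$. Fix $a_2>0$, and let the other shapes satisfy*

$$
a_-\le a_G\le a_+,\qquad c_-/p_g\le c_g\le c_+,\qquad a_0\le a_1\le AG,
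$$

*where $a_\pm,c_\pm,a_0,A$ are positive constants. Give $\sigma^2$ a proper prior that does not depend on $n$ and has a continuous positive density near $(\sigma^\star)^2$. Then there is a constant $L$ such that*

$$
\Pi\Bigl(\|b-b^\star\|+|\sigma^2-(\sigma^\star)^2|>L\sqrt{p\log n/n}\ \Big|\ y\Bigr)\to0\quad\text{almost surely}.
$$

*In particular, almost surely, for every $\epsilon>0$,*

$$
\Pi\bigl(\|b-b^\star\|>\epsilon\ \text{ or }\ |\sigma^2-(\sigma^\star)^2|>\epsilon\mid y\bigr)\to0.
$$

The proof splits (1) into two components. The component orthogonal to the columns of $X$ determines $\sigma$, and the component in their span then determines $b$.

When $p>n$, the columns may span all of $\mathbb R^n$. Comparing squared norms in (1) still gives the next result, which is Theorem 4 of Aguilar et al. (2025).

**Theorem 2 (Contraction of the fitted mean).** *Let $\sigma^\star$ be known, and let $\|b^\star\|_\infty$ and $\max_j\|X_j\|/\sqrt n$ be bounded in $n$. Fix $a_1,a_2,\alpha,\zeta>0$ and take $a_G=\alpha/G$ and $c_g=\zeta/p_g$. Put $k=\max\{1,\|b^\star\|_0\}$ and assume $q=k\log(epn)=o(n)$. Then*

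$$
\Pi\Bigl(\|X(b-b^\star)\|/\sqrt n>L(q/n)^{1/4}\ \Big|\ y\Bigr)\to0\quad\text{almost surely},
$$

*where $L$ depends only on $\sigma^\star$, the two bounds and $a_1,a_2,\alpha,\zeta$. Neither the partition nor the rank of $X$ is restricted.*

## 3. Discussion

The proof saves work in three places.

- Proposition 1 replaces the gamma representations, the beta-prime tail integrals and the separate sparse Dirichlet bound of the original proofs.
- The coefficients are integrated out exactly. This removes the probabilities of coefficient boxes and $\ell_1$ balls, along with the stochastic estimates of the likelihood over them.
- Proposition 3 replaces the tests. The projections in the proof of Theorem 1 correspond to the least squares statistics of the original test, but we need their behavior only for a standard normal vector. Thus the three classes of alternatives in the original consistency proof disappear, as does the noncentral chi-squared calculation in the prediction proof.

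Besides the rate in Theorem 1, the argument shows that its upper eigenvalue bound can be weakened to a bound on the column norms. We have not improved the fourth-root rate in Theorem 2. The proof of (2) also relies on the normal kernel of the prior, so a kernel that is not a normal scale mixture would need another argument at that step.

## Appendix A. Proofs

### Proof of Proposition 1

The case $d=1$ is trivial. For $d\ge2$, let $D$ be the Dirichlet density, so that $D(x)\propto\prod_ix_i^{\gamma_i-1}$. The event is the image of the simplex under

$$
v\mapsto x=(1-\eta)u+\eta v,
$$

a map with Jacobian $\eta^{d-1}\ge\eta^d$. For $i\notin J$ we have $x_i=\eta v_i$. For $i\in J$ we have $\eta v_i\le x_i\le1$, and hence $x_i^{\gamma_i-1}\ge x_i^{\gamma_i}\ge(\eta v_i)^{\gamma_i}$. Therefore

$$
D(x)\ge\eta^{\gamma-d}D(v)\prod_{i\in J}(\eta v_i).
$$

Integrating over $v$ shows that the probability is at least

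$$
\eta^\gamma\,\mathbb E\prod_{i\in J}(\eta U_i)
=\frac{\eta^\gamma\prod_{i\in J}(\eta\gamma_i)}{\gamma(\gamma+1)\cdots(\gamma+|J|-1)}.
$$

Each factor in the denominator is at most $\gamma+|J|$. $\square$

### Proof of Proposition 2

**Choice of scales.** Apply Proposition 1 with $\eta=1/n$ to

- $(R^2,1-R^2)$, with $u=(k,1)/(k+1)$;
- $\phi$, with $u_g=k_g/k$;
- each $\varphi_g$ with $k_g>0$, with $u$ uniform on the elements of $S$ in group $g$.

Let $H$ be the intersection of these independent events. Each support has at most $2k$ elements, and together they have at most $2+2k\le4k$. By condition 2, the totals $\gamma$ sum to at most $Bk$, so $\gamma+|J|\le3Bn$ in every application. Also $\eta\gamma_i\ge1/(Bpn)$. Thus

$$
\Pi(H)\ge n^{-Bk}(3B^2pn^2)^{-4k}. \tag{3}
$$

Since $n\ge k+1\ge2$, on $H$ we have

$$
R^2\ge\frac{k}{2(k+1)},\qquad \frac1{2(k+1)}\le1-R^2\le\frac1{k+1}+\frac1n\le\frac2{k+1},
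$$

so $k/4\le\tau^2\le4k$. Moreover, $w_j\ge(1-1/n)^2/k$ for each $j\in S$, which leaves total weight at most $2/n$ outside $S$. Hence, on $H$,

$$
\frac1{16}\le\lambda_j^2\le4k\quad(j\in S),\qquad\sum_{j\notin S}\lambda_j^2\le\frac{8k}n. \tag{4}
$$

**Integrating out the coefficients.** Fix scales in $H$ and a value of $\sigma$ in the interval of condition 3. Let $m(y\mid\Lambda,\sigma)$ be the conditional marginal density of $y$, and let $\pi$ denote densities of $b$. Bayes' formula evaluated at the single point $b^\star$, as in Chib (1995), gives

$$
\frac{f(y\mid b^\star,\sigma)}{m(y\mid\Lambda,\sigma)}=\frac{\pi(b^\star\mid y,\Lambda,\sigma)}{\pi(b^\star\mid\Lambda,\sigma)}.
$$

The conditional posterior is normal with precision $(X'X+\Lambda^{-1})/\sigma^2$. Its density is largest at its mean, and the determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality). So, for every $y$,

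$$
\pi(b^\star\mid y,\Lambda,\sigma)\le(2\pi\sigma^2)^{-p/2}\prod_j(Bn+\lambda_j^{-2})^{1/2}.
$$

Dividing by the $\operatorname{Normal}(0,\sigma^2\Lambda)$ density at $b^\star$, we obtain

$$
\begin{aligned}
2\log\frac{f(y\mid b^\star,\sigma)}{m(y\mid\Lambda,\sigma)}
&\le\sum_{j\in S}\frac{(b_j^\star)^2}{\sigma^2\lambda_j^2}+\sum_{j=1}^p\log(1+Bn\lambda_j^2)\\
&\le16B^2k+k\log(1+4Bnk)+8Bk.
\end{aligned} \tag{5}
$$

The second line uses (4), $\sigma\ge\sigma^\star$, and $\log(1+x)\le x$ for the terms outside $S$. Since $k<n$, the last expression is at most $2C_1q$, where $C_1$ depends only on $B$.

**Averaging.** For the same values of $\sigma$,

$$
f(y\mid b^\star,\sigma)\ge(\sigma^\star/\sigma)^nf_\star(y)\ge e^{-1/2}f_\star(y).
$$

Combining this with (5) and integrating over the chosen scales and variances gives

$$
m(y)\ge\frac{\Pi(H)}{Bn}\,e^{-C_1q-1/2}f_\star(y).
$$

By (3), the factor in front of $f_\star(y)$ is at least $e^{-Cq}$, with $C$ depending only on $B$. $\square$

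### Proof of Proposition 3

For a standard normal vector $Z$ and an orthogonal projection $P$ of rank $r$, we have the standard bound

$$
\Pr\bigl(\bigl|\,\|PZ\|-\sqrt r\,\bigr|>t\bigr)\le2e^{-t^2/2}. \tag{6}
$$

This is trivial for $r=0$. Otherwise, the Chernoff bound for the tail of $\chi^2_r$ beyond $rx^2$ (upper if $x>1$, lower if $0<x<1$) is $\exp\{-r(x^2-1-2\log x)/2\}$. This is at most $e^{-r(x-1)^2/2}$ because $\log x\le x-1$. Take $x=1\pm t/\sqrt r$, noting that the lower event is empty when $t\ge\sqrt r$.

The first event depends only on $y$, so its expected posterior probability is its probability under $f_\star$. By (6), this is at most $2n^{-2}$.

Let $F$ be the second event. Bayes' formula, (2) and Tonelli's theorem give

$$
\begin{aligned}
\mathbb E_\star\Pi(F\mid y)
&=\int\frac{f_\star(y)}{m(y)}\int\mathbf 1_F\,f(y\mid b,\sigma)\,d\Pi(b,\sigma)\,dy\\
&\le e^{Cq}\int\Bigl\{\int\mathbf 1_F\,f(y\mid b,\sigma)\,dy\Bigr\}\,d\Pi(b,\sigma).
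\end{aligned}
$$

Inside the braces, $P$ is fixed and $z$ is standard normal. By (6), the right side is at most $2e^{Cq-t^2/2}=2e^{-2q}\le2n^{-2}$. Both bounds are summable. $\square$

### Proof of Theorem 1

Take $S=\{1,\dots,p\}$, so that $k=p<n$ for large $n$. The hypotheses of Proposition 2 then hold with a fixed $B$:

- Condition 1 holds because $\|b^\star\|_\infty$ is bounded and $\|X_j\|^2\le d_+n$.
- Every shape is at least $\min(a_0,a_2,a_-,c_-)/p$, and the sum in condition 2 is at most $(A+a_2+a_++c_+)p$.
- Condition 3 holds because the density of $\sigma^2$ is bounded below near $(\sigma^\star)^2$.

Let $P$ project onto the column space of $X$, which has dimension $p$, and put

$$
\delta=(\sqrt p+t)/\sqrt n=O\bigl(\sqrt{p\log n/n}\bigr).
$$

Take $n$ large enough that $\delta\le1/2$. Apply Proposition 3 to $P$ and $I-P$, and note that $0\le\sqrt n-\sqrt{n-p}\le\sqrt p$. Outside a negligible event, both $v=z$ and $v=z^\star$ satisfy

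$$
\|Pv\|\le\delta\sqrt n,\qquad\bigl|\,\|(I-P)v\|-\sqrt n\,\bigr|\le\delta\sqrt n.
$$

Applying $I-P$ to (1) gives $\sigma\|(I-P)z\|=\sigma^\star\|(I-P)z^\star\|$. Hence

$$
|\sigma/\sigma^\star-1|\le\frac{2\delta}{1-\delta}\le4\delta,
$$

so $\sigma\le3\sigma^\star$ and $|\sigma^2-(\sigma^\star)^2|\le16(\sigma^\star)^2\delta$. Applying $P$ to (1) gives

$$
\sqrt{d_-}\,\|b-b^\star\|\le\frac{\|X(b-b^\star)\|}{\sqrt n}\le(\sigma^\star+\sigma)\delta\le4\sigma^\star\delta.
$$

Both errors are therefore at most a fixed multiple of $\delta$ outside a negligible event. $\square$

### Proof of Theorem 2

Let $S$ be the support of $b^\star$, or any singleton if $b^\star=0$. Then $k\le q<n$ for large $n$. Every shape is at least $\min(a_1,a_2,\alpha,\zeta)/p$, and the sum in condition 2 is at most $a_1+a_2+\alpha+k\zeta$. Condition 1 is assumed, and the probability in condition 3 equals one. Thus Proposition 2 applies with a fixed $B$, and $1\le t\le\sqrt n$ for large $n$.

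Put $h=X(b-b^\star)/\sigma^\star$, so that (1) reads $z^\star=z+h$. Apply Proposition 3 to the identity matrix, and also, for $z$, to the projection onto the span of $h$. The latter depends only on $b$ and has rank at most one. Outside a negligible event,

$$
\|z^\star\|\le\sqrt n+t,\qquad\|z\|\ge\sqrt n-t,\qquad|h'z|\le(1+t)\|h\|\le2t\|h\|.
$$

Consequently,

$$
\|h\|^2=\|z^\star\|^2-\|z\|^2-2h'z\le4t\sqrt n+4t\|h\|,
$$

which gives $\|h\|\le4t+2(t\sqrt n)^{1/2}\le6(t\sqrt n)^{1/2}$. Multiplying by $\sigma^\star/\sqrt n$ proves the theorem with $L=6\sigma^\star(2C+4)^{1/4}$. $\square$
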